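\documentclass{amsart}
\usepackage{amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Fastest decay of switching diffusions with jumps]{On the Fastest Decay of Parabolic Switching-Diffusion Equations with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study how fast the sample paths of a parabolic equation with Markovian switching, Wiener noise and jumps can decay. The leading operator is self-adjoint, the coefficients are bounded by a multiple of the norm of the state, the jumps of the logarithm of the norm are square integrable, and a jump turns the state through an angle at most $\alpha$. For the Dirichlet heat equation on $(0,\pi)$ we prove that:
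(i) if $\frac{\pi}{2k}<\alpha<\frac{\pi}{2(k-1)}$ for an integer $k\ge3$, the fastest almost sure decay has the form $\exp(-ct^{1+2/k})$, and norm-preserving Lipschitz jumps produce it from every nonzero initial datum;
(ii) if $\frac\pi4<\alpha<\frac\pi2$, an integral test decides how far below $\exp(-ct^2)$ a path can fall;
(iii) if $\alpha=0$ and the Wiener coefficient has relative size at most $\sigma$, the fastest decay is $\exp(-(\sigma^4/4+o(1))\,t\ln^2t)$, attained with a predictable linear coefficient.
We also prove versions of (i) and (ii) for other growth rates of the spectral gaps. The optimal rate at the angles $\pi/(2k)$, $k\ge2$, is left open.
\end{abstract}

\maketitle

\section{Introduction}

A reacting rod in a randomly changing environment is a basic example of a hybrid system in infinite dimensions. If the environment is a finite Markov chain $r(t)$, the temperature solves
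\begin{equation}\label{rod}
\frac{\partial u}{\partial t}=\frac{\partial^2u}{\partial x^2}+f(r(t))u,\qquad u(t,0)=u(t,\pi)=0 .
\end{equation}
Yuan and Bao \cite{YB} start from this model and add Wiener and Poisson noise. For Hilbert space equations
\begin{equation}\label{switch}
\begin{split}
dX(t)&=[AX(t)+F(t,X(t),r(t))]dt+G(t,X(t),r(t))dW(t)\\
&\quad+\int_Z\Phi(t,X(t^-),r(t^-),u)\tilde N(dt,du)
\end{split}
\end{equation}
with Lipschitz coefficients, their criterion bounds the sample Lyapunov exponent $\limsup_{t\to\infty} t^{-1}\ln\|X(t)\|$ by a finite average over the regimes. They show that the bound is attained when the coefficients are scalar multiples of the state, and they observe that jumps generally give a smaller exponent than Wiener noise alone; see also \cite{BY}. In those linear examples the noise changes the length of the state but never its direction. The hypotheses of \cite{YB} also admit jumps that turn the state. How much faster can solutions then decay, and how large can the advantage of jumps over Wiener noise become?

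Without noise the limits are classical. Let $A$ be self-adjoint and bounded above, and let $\|u'-Au\|\le K\|u\|$. Lax \cite{Lax} showed that a nonzero solution decays at most exponentially if the spectrum has arbitrarily long gaps. This covers the rod, where Lipschitz drifts and switching alone therefore give a finite exponent. Without gaps the lower bound is $e^{-Ct^2}$; see Cohen and Lees \cite{CL} and Agmon and Nirenberg \cite{AN}. Meshkov \cite{M} attained this rate by passing the solution to higher and higher Fourier modes, and Eden, Kalantarov and Zelik \cite{EKZ} used a related mechanism for abstract equations with bounded gaps. Kukavica and Xu \cite{KX} recently extended the Gaussian bound to subcritical potentials on $\mathbb R^n$, and Meshkov's example to $\mathbb R^3$.

For stochastic equations, Brze\'zniak and Neklyudov \cite{BN} and Barbu and R\"ockner \cite{BR} adapted logarithmic convexity to linear Gaussian noise that satisfies commutator or spatial smoothness conditions. Hairer and Rosati \cite{HR} proved that the Lyapunov exponents of linear systems with smooth, nondegenerate Gaussian noise are finite, and Hairer, Punshon-Smith, Rosati and Yi \cite{HPRY} treated linear equations driven by the stochastic Navier--Stokes flow. In the other direction, transport noise can give arbitrarily large exponential rates; see Gess and Yaroslavtsev \cite{GY}. We know of no earlier work that identifies the fastest decay for jump coefficients, or for Wiener coefficients that are only bounded relative to the state.

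We answer the two questions for self-adjoint $A$, under the growth condition (H2) below. The answer depends on the largest angle $\alpha$ through which one jump can turn the state. For the rod the results are as follows.
\begin{enumerate}
\item[(i)] Let $\frac{\pi}{2k}<\alpha<\frac{\pi}{2(k-1)}$ with $k\ge3$, so that $k$ jumps are needed to make a right angle. Then almost surely $\ln\|X(t)\|\ge-Ct^{1+2/k}$ for large $t$. Some equation of the form \eqref{switch}, with time-independent Lipschitz coefficients, decays at this order from every nonzero initial datum (Theorems \ref{lower} and \ref{sharp}). Thus the optimal power of $t$ is a step function of $\alpha$.
\item[(ii)] Let $\frac\pi4<\alpha<\frac\pi2$, and let $h$ be positive and nondecreasing. Then the ratio $-\ln\|X(t)\|/(t^2h(t))$ can have infinite upper limit if and only if $\int^\infty dt/(th(t))=\infty$ (Theorems \ref{lower} and \ref{test}). So jumps can break even the Gaussian bound.
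\item[(iii)] Let $\alpha=0$ and $\|G\|_{HS}\le\sigma\|X\|$. Then $\ln\|X(t)\|\ge-(\sigma^4/4+o(1))\,t\ln^2t$ almost surely. The constant is optimal among equations with predictable coefficients (Theorem \ref{wiener}).
\end{enumerate}
In particular the true sample Lyapunov exponent in the setting of \cite{YB} can be $-\infty$ for all initial data. Moreover, jumps of arbitrarily small relative size can outperform Wiener noise of any bounded relative size by a power of $t$ in the exponent. Our examples act on Fourier coefficients and are nonlocal in space, as the hypotheses of \cite{YB} permit.

The exponent has a simple explanation. To pass from the $n$th mode of the rod to the next, the state must turn through a right angle before dissipation pulls it back, which takes a time of order $1/n$. Clusters of $k$ jumps in such a time occur at rate $n^{1-k}$. So the mode reached at time $t$ is about $t^{1/k}$, and its eigenvalue is about $t^{2/k}$. The difficulty is to show that nothing does better, although the noise may spread energy over all frequencies, skip gaps, and have infinitely many small jumps. Following \cite{HR,HPRY}, we measure frequency by quantiles of the energy spectrum. The new step is a chain of inequalities for $k$ quantiles placed slightly more than one jump apart. Each link gains one moment for the overshoot of a quantile beyond the record frequency, and the spectral gaps convert these moments into the exponent.

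\section{Preliminaries}

Let $H$ be a real separable Hilbert space, and write $\angle(x,y)\in[0,\pi]$ for the angle between nonzero vectors. Fix a filtration $(\mathcal F_t)$ satisfying the usual conditions. Relative to it, let $W$ be a cylindrical Wiener process, possibly one-dimensional, and let $\tilde N$ be a compensated Poisson random measure with $\sigma$-finite intensity $dt\,\nu(du)$ on $\mathbb R_+\times Z$. We consider an adapted c\`adl\`ag mild solution of
\begin{equation}\label{eq}
dX(t)=[AX(t)+F(t)]dt+G(t)dW(t)+\int_Z\Phi(t,u)\tilde N(dt,du),
\end{equation}
with predictable $F,G,\Phi$ and deterministic $X(0)=x_0\ne0$. This includes \eqref{switch}. The standing assumptions are the following.
\begin{enumerate}
\item[(H1)] $A=-\sum_{n\ge1}\lambda_nE_n$, where the $E_n$ are mutually orthogonal projections with sum $I$, $0<\lambda_1<\lambda_2<\cdots$, and for some $c_0>0$ and $\rho\in[0,1)$,
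\[
g_n:=\lambda_{n+1}-\lambda_n\ge c_0\lambda_{n+1}^{\rho}.
\]
\item[(H2)] There is a constant $K$ such that for all $t$, with $x=X(t^-)$,
\[
\|F(t)\|^2+\|G(t)\|_{HS}^2+\int_Z\|\Phi(t,u)\|^2\nu(du)\le K\|x\|^2 .
\]
If $x\neq0$, then $x+\Phi(t,u)\ne0$ for all $u$, and
\[
\int_Z\ln^2\frac{\|x+\Phi(t,u)\|}{\|x\|}\,\nu(du)\le K .
\]
\item[(H3)] There is $\alpha\in[0,\pi/2)$ such that $\angle(x,x+\Phi(t,u))\le\alpha$ for all $t,u$, whenever $x=X(t^-)\ne0$.
\end{enumerate}
For the examples we need gaps of a definite order.
\begin{enumerate}
\item[(H1$'$)] (H1) holds, every $E_n$ is nonzero, and $g_n\asymp n^{\rho/(1-\rho)}$. Consequently $\lambda_n\asymp n^{1/(1-\rho)}$.
\end{enumerate}

\begin{remark}\label{scope}
The rod satisfies (H1$'$) with $\rho=1/2$. The Dirichlet Laplacian on $(0,\pi)^3$ satisfies it with $\rho=0$, because every positive integer $8n+3$ is a sum of three odd squares. The lower bounds with $\rho=0$ apply to every self-adjoint $A$ that is bounded above: replace $-A$ by $\max\{1,\lceil-A\rceil\}$ and move the bounded difference into $F$. For the general semigroups of \cite{YB} there is no lower bound, since the shift semigroup on $L^2(0,1)$ vanishes at time $1$.

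The logarithmic condition in (H2) is the analogue of the one used in \cite{YB}. If $\|\Phi(t,u)\|\le\kappa\|x\|$ with $\kappa<1$, it follows from the first condition in (H2), with a larger $K$, and (H3) holds with $\alpha=\arcsin\kappa$.
\end{remark}

For $x\ne0$ and $\xi\in\mathbb R$, put $P_\xi=\sum_{\lambda_n\le\xi}E_n$, $p_n=\|E_nx\|^2/\|x\|^2$, and
\begin{gather*}
q_\xi(x)=\sum_{\lambda_n>\xi}p_n,\qquad \theta_\xi(x)=\arcsin\sqrt{q_\xi(x)},\qquad \bar\lambda(x)=\sum_n\lambda_np_n,\\
D_\xi(x)=2\sum_{\lambda_m\le\xi<\lambda_n}(\lambda_n-\lambda_m)p_mp_n .
\end{gather*}
Thus $\theta_\xi(x)$ is the angle between $x$ and the modes up to $\xi$. When the argument is omitted, it is $X(t)$. The Cauchy--Schwarz inequality on $P_\xi H$ and on its complement gives $\cos\angle(x,y)\le\cos(\theta_\xi(x)-\theta_\xi(y))$, that is,
\begin{equation}\label{angle}
|\theta_\xi(x)-\theta_\xi(y)|\le\angle(x,y).
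\end{equation}
Directly from the definition of $D$,
\begin{align}
D_\eta&\ge2y(1-q_\xi)q_{\xi+y}\qquad\text{for }\xi\le\eta\le\xi+y,\label{D1}\\
D_\xi&\ge2(1-q_\xi)(\bar\lambda-\xi),\label{D2}\\
D_{\lambda_n}&\ge2g_nq_{\lambda_n}(1-q_{\lambda_n}).\label{D3}
\end{align}
The last inequality is the familiar cone estimate at a spectral gap.

\begin{lemma}\label{ito}
Assume (H1)--(H3), and let $\chi\in C^2(\mathbb R)$. Let $\zeta$ be a stopping time before which $\|X\|$ stays above a positive constant. On $[0,\zeta]$,
\begin{align}
d\ln\|X\|&=(-\bar\lambda+R)\,dt+dM,\label{itolog}\\
d\chi(q_\xi)&=(-\chi'(q_\xi)D_\xi+R)\,dt+dM.\label{itoq}
\end{align}
In each formula $|R|\le C$, and $M$ is a martingale with $d\langle M\rangle\le C\,dt$, where $C$ depends only on $K$ and $\chi$.

Suppose also that $\chi=0$ on $(-\infty,\sin^2(\vartheta+\alpha)]$, where $0<\vartheta<\pi/2-\alpha$. Then in \eqref{itoq} both $R$ and $d\langle M\rangle/dt$ vanish at almost every time at which $\theta_\xi<\vartheta$.
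\end{lemma}

\begin{proof}
Since $AP_\xi$ is bounded, $P_\xi X$ is a strong solution of the projected equation, and It\^o's formula applies to $\|P_\xi X\|^2$. The contribution of $A$ is
\[
-2\int_0^t\sum_{\lambda_n\le\xi}\lambda_n\|E_nX\|^2ds,
\]
which is monotone in $\xi$. After stopping when $\|X\|$ becomes large, all the other terms converge in $L^1$ as $\xi\to\infty$, by (H2) and dominated convergence. So the full dissipation integral is finite, and the formula also holds for $\|X\|^2$.

Both $\psi(x)=\ln\|x\|$ and $\psi(x)=\chi(q_\xi(x))$ are $C^2$ functions of $(\|P_\xi x\|^2,\|x\|^2)$ for $x\ne0$. Along the semigroup, $\dot p_n=-2\sum_m(\lambda_n-\lambda_m)p_mp_n$, so $\dot q_\xi=-D_\xi$. The two-dimensional It\^o formula therefore gives \eqref{itolog} and \eqref{itoq}, where, with $x=X(t^-)$,
\begin{align*}
R&=\langle\nabla\psi(x),F\rangle+\tfrac12\operatorname{trace}(G^*\nabla^2\psi(x)G)\\
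&\qquad+\int_Z[\psi(x+\Phi)-\psi(x)-\langle\nabla\psi(x),\Phi\rangle]\,\nu(du),\\
dM&=\langle\nabla\psi(x),G\,dW\rangle+\int_Z[\psi(x+\Phi)-\psi(x)]\,\tilde N(dt,du).
\end{align*}
We have $\|x\|\|\nabla\psi(x)\|+\|x\|^2\|\nabla^2\psi(x)\|\le C$, uniformly in $\xi$. For $\|y\|\le\|x\|/2$, Taylor's formula gives
\[
|\psi(x+y)-\psi(x)|^2+|\psi(x+y)-\psi(x)-\langle\nabla\psi(x),y\rangle|\le C\|y\|^2/\|x\|^2 .
\]
For larger $y$ this remains true for the bounded function $\chi(q_\xi)$. For $\ln\|x\|$ it holds after adding $C\ln^2(\|x+y\|/\|x\|)$ on the right. The bounds now follow from (H2).

Finally, if $\theta_\xi(x)<\vartheta$, then $\chi(q_\xi)$ vanishes near $x$. By \eqref{angle} and (H3) it also vanishes at $x+\Phi(t,u)$. This proves the last assertion.
\end{proof}

\section{A Lower Bound for Sample Path Decay}

For an integer $k\ge2$ set
\[
\gamma=\gamma(k,\rho):=\frac1{1+\rho(k-2)} .
\]
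For the rod, $\gamma=2/k$.

\begin{theorem}\label{lower}
Assume (H1)--(H3), and let $k\ge2$ be an integer with $(k-1)\alpha<\pi/2$. Then almost surely $X(t)\ne0$ for all $t$. There is a constant $C$, depending only on $c_0,\rho,K,\alpha,k$, for which the following hold.
\begin{enumerate}
\item[(i)] With $\ln^-z=\max\{0,-\ln z\}$,
\[
\limsup_{t\to\infty}t^{-1-\gamma}\,\mathbb E\ln^-\|X(t)\|\le C .
\]
\item[(ii)] If $k\ge3$, then
\[
\liminf_{t\to\infty}t^{-1-\gamma}\ln\|X(t)\|\ge-C\qquad\text{a.s.}
\]
\item[(iii)] If $h$ is positive and nondecreasing and $\int_1^\infty dt/(th(t))<\infty$, then
\[
\liminf_{t\to\infty}\frac{\ln\|X(t)\|}{t^2h(t)}\ge0\qquad\text{a.s.}
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Nonvanishing of the solution is a hypothesis in \cite[Theorem 3.1]{YB}; here it comes out of the estimates. Theorem \ref{test} will show that (ii) is false for $k=2$ and that (iii) is the correct substitute.
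\end{remark}

\noindent{\bf Proof of Theorem \ref{lower}.}
The positive constants $c,C$ depend only on the listed parameters, while $C_0$ may also depend on $x_0$. All may change from line to line.

\smallskip
\emph{Step 1. Quantiles and localization.}
Choose $\varepsilon>0$ so that the angles
\[
\vartheta_j=(j-1)\alpha+j\varepsilon,\qquad1\le j\le k,
\]
are less than $\pi/2$. Define $\Lambda_j(x)=\min\{\xi:\theta_\xi(x)<\vartheta_j\}$. This is one of the $\lambda_n$, and
\begin{equation}\label{quant}
\theta_\xi(x)\ge\vartheta_j\quad\Longleftrightarrow\quad\xi<\Lambda_j(x).
\end{equation}
The record frequency and the overshoots are
\[
\mu(t)=\sup_{s\le t}\Lambda_k(X(s)),\qquad w_j(t)=\big(\Lambda_j(X(t))-\mu(t)\big)^+ .
\]
By construction,
\begin{equation}\label{mass}
1-q_{\mu(t)}(X(t))>\cos^2\vartheta_k>0 .
\end{equation}
For $2\le j\le k$ let $\chi_j(q)=b\,[(q-\sin^2(\vartheta_{j-1}+\alpha))^+]^3$. Since $\vartheta_{j-1}+\alpha<\vartheta_j$, we can take $b$ so large that $\chi_j\ge1$ and $\chi_j'\ge1$ on $[\sin^2\vartheta_j,1]$.

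For large $l$ put
\[
\zeta_l=\inf\{t:\ \|X(t)\|\le1/l\ \text{ or }\ \theta_{\lambda_l}(X(t))\ge\vartheta_1\}>0 .
\]
These stopping times increase with $l$. On $[0,\zeta_l]$ we have $X\ne0$ and, by \eqref{angle}, $\theta_{\lambda_l}\le\vartheta_1+\alpha$. Hence $\mu\le\lambda_l$ there, and $\chi_j(q_\eta)=0$ for $\eta\ge\lambda_l$. The strict inequality \eqref{mass} shows that $\mu$ is right-continuous, so on $[0,\zeta_l]$ it is an adapted step function with finitely many jumps. All the frequency integrals below are finite sums on this interval.

\smallskip
\emph{Step 2. The chain of inequalities.}
Let $L\in(0,\infty]$ and $\xi>0$, and put
\[
v=w_{k-1}\mathbf 1\{w_{k-1}\ge c_0\xi^\rho\}.
\]
We claim that for $t\le\zeta_l$ and $2\le j\le k-1$,
\begin{align}
\int_0^t[w_1+(\bar\lambda-\mu)^+]\,ds&\le C(1+t)+M_1(t),\label{A}\\
\int_0^t(w_j\wedge L)^j\,ds&\le C_0+C\int_0^t(w_{j-1}\wedge L)^{j-1}ds+M_j(t),\label{B}\\
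\mu(t)&\le\xi+C_0+C\int_0^tv\,ds+M_k(t).\label{C}
\end{align}
The constants do not depend on $l,L,\xi$. The processes $M_j$ start at zero, do not depend on $l$, and are martingales when stopped at $\zeta_l$, with
\begin{equation}\label{QV}
\langle M_1\rangle_t\le Ct,\qquad\langle M_j\rangle_t\le C\int_0^t(w_{j-1}\wedge L)^{2j-2}ds,\qquad\langle M_k\rangle_t\le C\int_0^tv^2ds .
\end{equation}

To prove \eqref{A}, consider $q_{\mu(t)}(X(t))\in[0,1]$. Let $s_1<s_2$ be consecutive jump times of $\mu$, counting $0$ as the first. On $(s_1,s_2]$ apply \eqref{itoq}, with $\chi(q)=q$, at the frozen level $\mu(s_1)$. At $s_2$ raise the level to $\mu(s_2)$, which can only decrease $q$. Summing over these intervals gives
\[
\int_0^tD_\mu\,ds\le1+Ct+M(t),\qquad\langle M\rangle_t\le Ct .
\]
For $0\le y<w_1$ we have $q_{\mu+y}\ge\sin^2\vartheta_1$. So \eqref{D1}, \eqref{D2} and \eqref{mass} give $w_1+(\bar\lambda-\mu)^+\le CD_\mu$, and \eqref{A} follows.

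To prove \eqref{B}, apply the same procedure to
\[
V_j(t)=\int_0^Ly^{j-2}\chi_j\big(q_{\mu(t)+y}(X(t))\big)\,dy\ge0 .
\]
Raising $\mu$ can only decrease $V_j$, and $V_j(0)\le C\Lambda_1(x_0)^{j-1}$. For $0\le y<w_j$, relations \eqref{quant}, \eqref{D1} and \eqref{mass} give $\chi_j'(q_{\mu+y})D_{\mu+y}\ge cy$. For other $y$ this product is nonnegative. The dissipation therefore contributes at most $-c(w_j\wedge L)^j$ to the drift of $V_j$.

For $y\ge w_{j-1}$ we have $\theta_{\mu+y}<\vartheta_{j-1}$, so the remainder and martingale terms at level $\mu+y$ vanish by Lemma \ref{ito}. The rest of the drift is thus at most
\[
C\int_0^{w_{j-1}\wedge L}y^{j-2}dy\le C(w_{j-1}\wedge L)^{j-1}.
\]
By Minkowski's inequality, the same expression bounds the square root of the rate of the predictable quadratic variation. This proves \eqref{B}.

To prove \eqref{C}, let $\tau_\eta=\inf\{t:\mu(t)>\eta\}$ and
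\[
V_k(t)=\int_\xi^\infty\chi_k\big(q_\eta(X(t\wedge\tau_\eta))\big)\,d\eta .
\]
If $\eta<\mu(t)$, then $\tau_\eta\le t$ and $\theta_\eta(X(\tau_\eta))\ge\vartheta_k$. Hence $V_k(t)\ge\mu(t)-\xi$. Also $V_k(0)\le C\Lambda_1(x_0)$. Apply \eqref{itoq} and discard the dissipation. At almost every time $s$, the other terms come only from those $\eta$ with
\[
\max\{\xi,\mu(s)\}\le\eta<\Lambda_{k-1}(X(s)).
\]
This interval has length at most $w_{k-1}(s)$. If it is nonempty, then $\Lambda_{k-1}(X(s))=\lambda_{n+1}>\xi$ and $\mu(s)\le\lambda_n$ for some $n$. In that case (H1) gives $w_{k-1}(s)\ge g_n\ge c_0\xi^\rho$. So the length is always at most $v(s)$, which proves \eqref{C} and completes \eqref{QV}.

\smallskip
\emph{Step 3. Expectations and removal of the localization.}
Take expectations in \eqref{A}, and then successively in \eqref{B} with $L=\infty$. For $T\ge1$ this gives
\begin{equation}\label{mom}
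\mathbb E\int_0^{T\wedge\zeta_l}w_j^j\,ds\le C_0+CT,\qquad1\le j\le k-1 .
\end{equation}
From now on let $\xi=T^\gamma$, so that $T=\xi^{1+\rho(k-2)}$. Since $v\le C\xi^{-\rho(k-2)}w_{k-1}^{k-1}$, inequality \eqref{C} yields
\begin{equation}\label{Emu}
\mathbb E\,\mu(T\wedge\zeta_l)\le C_0+CT^\gamma .
\end{equation}
By \eqref{itolog} and \eqref{A}, for $t\le\zeta_l$,
\begin{equation}\label{norm}
\ln\|X(t)\|\ge\ln\|x_0\|-t\mu(t)-C(1+t)+M_0(t),\qquad\langle M_0\rangle_t\le Ct .
\end{equation}
With Doob's inequality, these bounds show that $\mathbb E\sup_{t\le T\wedge\zeta_l}\ln^-\|X(t)\|$ is bounded in $l$. By monotone convergence, the set
\[
\mathcal K=\{X(t):t\le T\wedge\zeta_l\text{ for some }l\}
\]
is almost surely bounded away from zero. It is relatively compact because $X$ is c\`adl\`ag. By Dini's theorem, $\theta_{\lambda_l}\to0$ uniformly on $\mathcal K$. So for large $l$ no point of $\mathcal K$ satisfies either condition in the definition of $\zeta_l$. If $\zeta_l\le T$, however, then $X(\zeta_l)\in\mathcal K$ satisfies one of them, by right-continuity.

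Hence $\zeta_l\to\infty$ almost surely. Thus $X$ never vanishes, and all the preceding estimates hold without stopping. Assertion (i) follows from \eqref{Emu} and \eqref{norm}. Also $M_0(t)/t\to0$ almost surely, by Doob's inequality along $t=2^i$ and the Borel--Cantelli lemma. Consequently
\begin{equation}\label{path}
\ln\|X(t)\|\ge-t\mu(t)-O(t)\qquad\text{a.s.}
\end{equation}

For (iii), the assumption on $h$ gives $\sum_i1/h(2^i)<\infty$. Since $\gamma\le1$, the series $\sum_i\mu(2^{i+1})/(2^ih(2^i))$ has finite expectation by \eqref{Emu}. Thus $\mu(t)=o(th(t))$ almost surely, and \eqref{path} applies.

\smallskip
\emph{Step 4. The almost sure bound for $k\ge3$.}
Take $T$ so large that $\xi\ge\max\{1,C_0\}$. Write $w=w_{k-1}$, and choose
\[
\delta=\frac1{k-1}\le\frac12,\qquad L=\xi^{\rho+\delta},\qquad\text{so that}\quad L^{k-2}=T\xi^{-\delta}.
\]
By \eqref{QV} and \eqref{mom},
\begin{align*}
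\mathbb EM_j(T)^2&\le CL^{j-1}T\le CT^2\xi^{-\delta}\qquad(1\le j\le k-1),\\
\mathbb E\int_0^Tw\mathbf 1\{w>L\}\,ds&\le CTL^{-(k-2)}=C\xi^{\delta},\\
\mathbb EM_k(T)^2&\le CT\xi^{-\rho(k-3)}=C\xi^{1+\rho}.
\end{align*}
So, outside an event of probability at most $C(\xi^{-\delta}+\xi^{\delta-1}+\xi^{\rho-1})$,
\[
\max_{1\le j\le k-1}M_j(T)\le T,\qquad\int_0^Tw\mathbf 1\{w>L\}\,ds\le\xi,\qquad M_k(T)\le\xi .
\]
When these hold, \eqref{A} and \eqref{B} give $\int_0^T(w\wedge L)^{k-1}ds\le CT$. It follows that
\[
\int_0^Tv\,ds\le C\xi^{-\rho(k-2)}\int_0^T(w\wedge L)^{k-1}ds+\xi\le C\xi ,
\]
and \eqref{C} gives $\mu(T)\le CT^\gamma$. The exceptional probabilities are summable along $T=2^i$. Since $\mu$ is nondecreasing, $\limsup_{t\to\infty}t^{-\gamma}\mu(t)\le C$ almost surely. Now (ii) follows from \eqref{path}. \qed

\section{Norm-Preserving Jumps That Attain the Bound}

Throughout this section assume (H1$'$), fix unit vectors $e_n\in E_nH$, and let $\mathcal S$ be the unit sphere of $H$. Call $Q:H\to H$ an \emph{$\alpha$-turn} if it is Lipschitz and positively homogeneous, $\|Qx\|=\|x\|$, and $\angle(x,Qx)\le\alpha$ for $x\ne0$. Such a map need not be linear.

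\begin{lemma}\label{ext}
Let $\alpha<\pi/2$ and $\Sigma\subset\mathcal S$. Every Lipschitz map $Q:\Sigma\to\mathcal S$ with $\angle(x,Qx)\le\alpha$ extends to an $\alpha$-turn.
\end{lemma}

\begin{proof}
The map $z(x)=Qx/\langle Qx,x\rangle-x$ is Lipschitz on $\Sigma$, with $z(x)\perp x$ and $\|z(x)\|\le\tan\alpha$. By the Kirszbraun--Valentine theorem \cite{V}, a Lipschitz map from a subset of a Hilbert space into that space has a Lipschitz extension to the whole space. Extend $z$ to $\mathcal S$, project its values onto the ball of radius $\tan\alpha$, and then subtract the component along $x$. These operations do not change $z$ on $\Sigma$. Set $Qx=(x+z(x))/\|x+z(x)\|$ on $\mathcal S$ and extend by homogeneity.
\end{proof}

We also need an explicit turn towards a unit vector $e$. For $0<\alpha\le\pi/2$ let $\varphi(\theta)=\max\{0,\theta-\alpha,2\theta-\pi\}$ on $[0,\pi]$. For unit vectors $z\perp e$ set
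\[
\mathcal R_e(e\cos\theta+z\sin\theta)=e\cos\varphi(\theta)+z\sin\varphi(\theta),
\]
and extend by homogeneity. The squared distance between points with coordinates $(\theta,z)$ and $(\theta',z')$ is
\[
4\sin^2\tfrac{\theta-\theta'}2+\sin\theta\sin\theta'\,\|z-z'\|^2 .
\]
Since $\varphi$ is $2$-Lipschitz and $\sin\varphi(\theta)\le2\sin\theta$, the map $\mathcal R_e$ is $2$-Lipschitz on $\mathcal S$. As $\theta-\alpha\le\varphi(\theta)\le\theta$, it is an $\alpha$-turn. If $\angle(x,e)=\theta\le\pi/2$, then $\mathcal R_ex$ is a nonnegative combination of $x$ and $e$, at angle $(\theta-\alpha)^+$ from $e$.

Let $N_1,\dots,N_4$ be independent Poisson processes with a common positive rate, and let $f$ be any real function on the states of the chain. Consider
\begin{equation}\label{jump}
dX(t)=[A+f(r(t))]X(t)\,dt+\sum_{u=1}^4[Q_uX(t^-)-X(t^-)]\,dN_u(t).
\end{equation}
If the $Q_u$ are $\alpha$-turns, then moving the compensators into the drift puts \eqref{jump} in the form \eqref{switch}. The resulting coefficients satisfy (H2), (H3), and the Lipschitz and growth conditions of \cite{YB}.

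\begin{theorem}\label{sharp}
Assume (H1$'$). Let $0<\alpha<\pi/2$, and let $k$ be an integer with $k\alpha>\pi/2$. There are $\alpha$-turns $Q_1,\dots,Q_4$ and a constant $c>0$ such that, for every $x_0\ne0$, the solution of \eqref{jump} satisfies
\[
\limsup_{t\to\infty}t^{-1-\gamma(k,\rho)}\ln\|X(t)\|\le-c\qquad\text{a.s.}
\]
\end{theorem}

\begin{proof}
By homogeneity, $f$ only multiplies the solution by $\exp\int_0^tf(r(s))ds$. So we may take $f=0$. Write $Y=X/\|X\|$.

\smallskip
\emph{Step 1. The maps.}
Join consecutive eigenvectors by quarter circles:
\[
\Gamma\big((n-1)\tfrac\pi2+\theta\big)=e_n\cos\theta+e_{n+1}\sin\theta,\qquad0\le\theta\le\tfrac\pi2,\quad n\ge1 .
\]
Let $\Sigma=\{\pm\Gamma(s):s\ge0\}$, and define $Q_1(\pm\Gamma(s))=\pm\Gamma(s+\alpha)$. The curve has unit speed, so $Q_1$ turns each point by at most $\alpha$.

The product $\langle\Gamma(s),\Gamma(s')\rangle$ is nonnegative. It equals $\cos|s-s'|$ on one arc, is at most $\cos(|s-s'|/2)$ on adjacent arcs, and vanishes otherwise. Hence
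\[
\|\Gamma(s)-\Gamma(s')\|\asymp\min\{|s-s'|,1\},\qquad\|\Gamma(s)+\Gamma(s')\|\ge\sqrt2,
\]
and $Q_1$ is Lipschitz on $\Sigma$.

Let $\delta=\frac12\sin\alpha$ and $\Sigma_\delta=\{x\in\mathcal S:\operatorname{dist}(x,\Sigma)<\delta\}$. With $x_n=\langle x,e_n\rangle$, consider the $1$-Lipschitz map
\[
y(x)=\sum_n\operatorname{sgn}(x_n)(|x_n|-\delta)^+e_n .
\]
If $x$ is within $\delta$ of the $n$th arc of $\Gamma$, then $y(x)$ is a nonnegative combination of $e_n$ and $e_{n+1}$, and $\|y(x)-x\|\le\sqrt3\,\delta<\sin\alpha$. The arcs of $-\Gamma$ are symmetric. So $Q_2x=y(x)/\|y(x)\|$ is a Lipschitz map from $\Sigma_\delta$ into $\Sigma$ that turns each point by at most $\alpha$.

Let $Q_3$ and $Q_4$ be the identity on $\Sigma$. On $\mathcal S\setminus\Sigma_\delta$ let $Q_3=\mathcal R_{e_1}$ and $Q_4=\mathcal R_{-e_1}$. These maps are Lipschitz, because the two parts of their domain are at distance at least $\delta$. Extend all four maps by Lemma \ref{ext}.

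The set $\Sigma$ is invariant under the four maps and under the normalized semigroup. Once $Y\in\Sigma$, let $n(t)$ be the least $n$ with $\langle Y(t),e_n\rangle\ne0$. Then $n(t)$ is nondecreasing: $Q_1$ moves forward along the curve, and the other operations create no new nonzero coordinate.

\smallskip
\emph{Step 2. The direction reaches $\Sigma$.}
Suppose that $\langle Y(0),e_1\rangle\ge0$; otherwise use $-e_1$ and $Q_4$ in place of $e_1$ and $Q_3$. Since $\|e^{tA}\|\le e^{-\lambda_1t}$, the semigroup does not increase $\angle(Y,e_1)$ when this angle is at most $\pi/2$.

The marks $u$ of successive jumps are independent and uniform, and they are independent of the jump times. So with probability $4^{-k}$, each of the next $k$ jumps has mark $2$ if $Y(t^-)\in\Sigma_\delta$ and mark $3$ otherwise. On this event, a mark $2$ puts $Y$ in $\Sigma$. If no mark $2$ occurs, the $k$ turns bring $Y$ to $e_1\in\Sigma$, because $k\alpha>\pi/2$. The same argument applies to each later block of $k$ jumps. Hence $Y$ enters $\Sigma$ in finite time almost surely.

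\smallskip
\emph{Step 3. The speed along $\Sigma$.}
Let $T_n$ be the first time at which $Y\in\Sigma$ and $n(t)\ge n$. While $n(t)=n$, we have $\pm Y=e_n\cos\theta+e_{n+1}\sin\theta$ with $0\le\theta<\pi/2$. Between jumps,
\[
\dot\theta=-g_n\sin\theta\cos\theta\ge-g_n/2 .
\]
Put $\ell_n=(k\alpha-\pi/2)/g_n$, and divide $(T_n,\infty)$ into intervals of length $\ell_n$. Call an interval successful if it contains exactly $k$ jumps, all with mark $1$. Given $\mathcal F_{T_n}$, successes are independent, each with probability at least $c\ell_n^k$.

At the end of a successful interval $n(t)\ge n+1$. Otherwise $n(t)=n$ throughout it, and at its end $\theta\ge k\alpha-g_n\ell_n/2>\pi/2$, which is impossible. Comparison with a geometric variable shows that $\Delta_n=T_{n+1}-T_n$ satisfies
\[
\mathbb E[\Delta_n\mid\mathcal F_{T_n}]\le Cn^a,\qquad\mathbb E[\Delta_n^2\mid\mathcal F_{T_n}]\le Cn^{2a},\qquad a=\frac{(k-1)\rho}{1-\rho}.
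\]
The martingale series $\sum_nn^{-a-1}(\Delta_n-\mathbb E[\Delta_n\mid\mathcal F_{T_n}])$ is bounded in $L^2$, so it converges almost surely. By Kronecker's lemma, $T_n\le Cn^{a+1}$ for all large $n$.

Since $(1-\rho)(a+1)=1/\gamma$, we obtain $\lambda_{n(t)}\ge ct^\gamma$ for all large $t$. Jumps preserve the norm, and between jumps $\frac d{dt}\ln\|X\|\le-\lambda_{n(t)}$. Integration completes the proof.
\end{proof}

When two jumps make a right angle, rare leaps over many gaps do better than this steady progress.

\begin{theorem}\label{test}
Assume (H1$'$) and let $\pi/4<\alpha<\pi/2$. Let $h$ be positive and nondecreasing, with $\int_1^\infty dt/(th(t))=\infty$. There is a deterministic, piecewise constant, uniformly Lipschitz family of $\alpha$-turns $Q(t)$ such that the solution of
\[
dX(t)=AX(t)\,dt+[Q(t)X(t^-)-X(t^-)]\,dN_1(t),\qquad X(0)=e_1,
\]
satisfies
\[
\liminf_{t\to\infty}\frac{\ln\|X(t)\|}{t^2h(t)}=-\infty\qquad\text{a.s.}
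\]
\end{theorem}

\begin{proof}
For $i\ge0$ put $a_i=h(2^{i+2})$ and $b_i=a_i\sum_{j\le i}1/a_j$. The sequence $b_i\ge1$ is nondecreasing. Since $\sum1/a_i=\infty$, we have $b_i/a_i\to\infty$, and the Abel--Dini theorem gives $\sum1/b_i=\infty$.

Let $n_i$ be the least index with $\lambda_{n_i}\ge2^ib_i$, so that $\lambda_{n_i}\le C2^ib_i$. Set $Q(t)=\mathcal R_{e_{n_i}}$ on $(2^i,2^{i+1}]$ and $Q(t)=I$ on $[0,1]$. Then $X(t)$ is always a nonnegative combination of the $e_n$, and $\|X(t)\|\le1$.

Let $\ell_i=\ln(\tan\alpha)/\lambda_{n_i}>0$. Let $B_i$ be the event that $(2^i,2^{i+1}]$ contains two consecutive jumps at most $\ell_i$ apart. After the first of them, $\cos\angle(X,e_{n_i})\ge\sin\alpha$. Just before the second, this cosine is at least $e^{-\lambda_{n_i}\ell_i}\sin\alpha=\cos\alpha$. So the second jump makes $X$ a multiple of $e_{n_i}$. From then on $X$ lies in the span of $\{e_n:n\ge n_i\}$. Therefore on $B_i$, at time $t=2^{i+2}$,
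\[
\ln\|X(t)\|\le-2^{i+1}\lambda_{n_i}\le-\frac{b_i}{8a_i}\,t^2h(t).
\]

The interval $(2^i,2^{i+1}]$ contains $\lfloor2^i/\ell_i\rfloor$ disjoint intervals of length $\ell_i$. Each of them contains two jumps with probability at least $c\ell_i^2$. Thus $\mathbb P(B_i)\ge c\min\{1,2^i\ell_i\}\ge c/b_i$ for large $i$. The events $B_i$ are independent, so almost surely infinitely many occur.
\end{proof}

\begin{remark}
The restriction $\alpha<\pi/2$ in Theorem \ref{lower} is necessary. For $\alpha=\pi/2$, one jump suffices in the last construction, and all but finitely many intervals $(2^i,2^{i+1}]$ contain a jump. By letting $n_i$ grow quickly we get decay faster than any prescribed rate.

The results can also be read in terms of the relative jump size $\kappa$ of Remark \ref{scope}. For an $\alpha$-turn $Q$ we have $\|(\cos\alpha)Qx-x\|\le\|x\|\sin\alpha$, and replacing $Q$ by $(\cos\alpha)Q$ changes $\ln\|X(t)\|$ by $O(t)$. So the optimal power changes at the sizes $\kappa=\sin(\pi/(2k))$.

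At $\alpha=\pi/(2k)$, $k\ge2$, Theorem \ref{lower} applies with $k$ and Theorem \ref{sharp} with $k+1$. We do not close this gap.
\end{remark}

\begin{example}
Take the rod \eqref{rod} with $f(i)>1$ in every regime, so that all subsystems are unstable. Add the jumps of Theorem \ref{sharp}, at any positive rate, with $\alpha=\pi/5$ and $k=3$. They conserve the energy, so the Lyapunov function $\|x\|^2$ does not detect them. Nevertheless, Theorems \ref{lower} and \ref{sharp} show that for every $x_0\ne0$, almost surely,
\[
\exp(-Ct^{5/3})\le\|X(t)\|\le\exp(-ct^{5/3})\qquad\text{for all large }t .
\]
With $\alpha=\pi/7$ and $k=4$ the power is $3/2$. With $\alpha=\pi/9$ and $k=5$ it is $7/5$.
\end{example}

\section{The Rod with Wiener Noise}

We now allow only jumps that preserve the direction, as in the linear equations of \cite{YB}. This includes equations without jumps. Here $A$ is the Dirichlet Laplacian on $(0,\pi)$, so $\lambda_n=n^2$, $g_n=2n+1$ and $e_n=\sqrt{2/\pi}\sin nx$.

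\begin{theorem}\label{wiener}
Let $\sigma>0$.
\begin{enumerate}
\item[(i)] Assume (H2), (H3) with $\alpha=0$, and $\|G(t)\|_{HS}\le\sigma\|X(t^-)\|$. Then
\[
\liminf_{t\to\infty}\frac{\ln\|X(t)\|}{t\ln^2t}\ge-\frac{\sigma^4}4\qquad\text{a.s.}
\]
\item[(ii)] Let $W$ be a real Wiener process. There is a predictable process $B(t)$ of skew-adjoint operators of norm $\sigma$ such that the solution of
\[
dX(t)=AX(t)\,dt+B(t)X(t)\,dW(t),\qquad X(0)=e_1,
\]
satisfies $\ln\|X(t)\|/(t\ln^2t)\to-\sigma^4/4$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix $\delta\in(0,1/4)$. Run the proof of Theorem \ref{lower} with $k=2$, choosing $\varepsilon$ so that $\sin^2\vartheta_2=1-\delta$. This is possible because $\alpha=0$. Then \eqref{path} holds, and it remains to estimate $\mu$.

The process $q=q_{n^2}(X(t))$ is continuous, since jumps preserve the direction. A direct computation gives $\|x\|^2\|\nabla q_\xi(x)\|^2=4q_\xi(1-q_\xi)$. So Lemma \ref{ito} gives
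\[
dq=(-D_{n^2}+R)\,dt+dM,\qquad|R|\le C,\qquad d\langle M\rangle\le4\sigma^2q(1-q)\,dt .
\]
Put $\beta_n=(1-\delta)g_n/\sigma^2$. By \eqref{D3}, the drift of $e^{\beta_nq}$ is at most
\[
\beta_ne^{\beta_nq}\,[C-2\delta g_nq(1-q)].
\]
For large $n$ this is negative when $\delta\le q\le1-\delta$, and it is at most $C\beta_ne^{\delta\beta_n}$ when $q\le\delta$. For large $n$ also $q(0)\le\delta$. Now $\mu(T)>n^2$ means that $q$ reaches $1-\delta$ by time $T$. Optional stopping therefore gives
\[
\mathbb P(\mu(T)>n^2)\le(1+C\beta_nT)\,e^{-(1-2\delta)\beta_n}.
\]
At $T=e^{(1-3\delta)\beta_n}$ these bounds are summable in $n$, and $\ln T\ge2(1-4\delta)n/\sigma^2$. By the Borel--Cantelli lemma and the monotonicity of $\mu$,
\[
\limsup_{t\to\infty}\frac{\mu(t)}{\ln^2t}\le\frac{\sigma^4}{4(1-4\delta)^2}\qquad\text{a.s.}
\]
Insert this in \eqref{path} and let $\delta\downarrow0$ along a sequence.

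(ii) Define $J_ne_n=e_{n+1}$, $J_ne_{n+1}=-e_n$, and $J_ne_m=0$ for other $m$. Put $T_1=0$. Given that $X(T_n)$ is a nonzero multiple of $e_n$, use $B(t)=\sigma J_n$ until the first time $T_{n+1}$ at which $X$ is a multiple of $e_{n+1}$. On this interval write $X=\pm\|X\|(e_n\cos\theta+e_{n+1}\sin\theta)$, with $\theta(T_n)=0$. It\^o's formula gives
\begin{align*}
d\theta&=-g_n\sin\theta\cos\theta\,dt+\sigma\,dW,\\
d\ln\|X\|&=\big(-n^2-g_n\sin^2\theta+\tfrac12\sigma^2\big)\,dt .
\end{align*}
So $\Delta_n=T_{n+1}-T_n$ is the exit time of $\theta$ from $(-\pi/2,\pi/2)$, and these times are independent.

Before the exit, $\theta^2$ has drift at most $\sigma^2$. Hence $\mathbb P(\Delta_n\le t)\le4\sigma^2t/\pi^2$. It follows that $T_n\to\infty$, so $B$ is defined for all times. The formula for the mean exit time of a one-dimensional diffusion gives
\[
\mathbb E\Delta_n=\frac2{\sigma^2}\int_0^{\pi/2}\!\!\int_0^y e^{g_n(\sin^2y-\sin^2z)/\sigma^2}\,dz\,dy\le\frac{\pi^2}{4\sigma^2}\,e^{g_n/\sigma^2}.
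\]
Thus $\mathbb ET_n\le Ce^{2n/\sigma^2}$. By Markov's inequality and the Borel--Cantelli lemma, $T_n\le n^2e^{2n/\sigma^2}$ for all large $n$.

The index $n$ with $T_n\le t<T_{n+1}$ is therefore at least $(\frac12\sigma^2-o(1))\ln t$. Integrating the equation for $\ln\|X\|$ gives $\ln\|X(t)\|\le-(\sigma^4/4-o(1))\,t\ln^2t$. Part (i) supplies the reverse inequality.
\end{proof}

\begin{remark}
Part (i) applies to \eqref{switch} under the stated bounds. The coefficient in (ii), however, is a discontinuous function of the state. We do not know whether a Lipschitz Wiener coefficient can attain the same rate. The comparison with jumps does not depend on this. For every $\alpha\in(0,\pi/2)$, the Lipschitz equation \eqref{jump} of Theorem \ref{sharp} decays faster, by a power of $t$ in the exponent, than every equation covered by (i).
\end{remark}

\end{document}
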